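# Sharp Worst-Case Bounds on the Iterations and the Precision Required by a Lagrangian Barrier Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case behaviour of the Lagrangian barrier algorithm of Conn, Gould and Toint as a function of its stopping tolerance $\epsilon$, for all parameter values allowed by its local convergence theory. Let $L=\log(1/\epsilon)$. If the multiplier estimates stay bounded, the algorithm stops within $\Gamma L\log L+O(L)$ outer iterations, where $\Gamma$ is explicit. On a linear program in one variable, every run from suitable starting multipliers takes this long. With exact inner minimization, the leading term is also attained, along a sequence of tolerances, by one fixed smooth nonconvex problem. Convergence therefore need not be R-linear.

We then construct strictly convex quadratic programs in two variables, with nondegenerate solutions, on which the iterates cannot be stored as floating-point numbers with fewer than $\exp(\gamma L\log L-O(L))$ bits. This exceeds every power of $1/\epsilon$, and the constant $\gamma$ is best possible when the multiplier estimates and constraint values are bounded. The result holds with bounded data if the subproblems are solved accurately. It holds for every inner solver once the variables are scaled by a factor of order $\epsilon^{-2}$.

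**Keywords:** Constrained optimization, barrier methods, worst-case complexity, lower bounds, finite precision.

## 1 Introduction

We are concerned with the cost of solving

$$\underset{x\in\mathcal B}{\text{minimize}}\quad f(x)\quad\text{subject to}\quad c_i(x)\ge0,\quad 1\le i\le m, \tag{1.1}$$

where $\mathcal B\subseteq\Re^n$ is a box, possibly the whole space, under the assumption

**AS1:** $f$ and the $c_i$ are of class $C^2$ on $\mathcal B$.

The algorithm of Conn, Gould and Toint (1997a) approximately minimizes a sequence of *Lagrangian barrier functions*

$$\Psi(x,\lambda,s)=f(x)-\sum_{i=1}^m\lambda_is_i\log(c_i(x)+s_i),\qquad s_i=\mu\lambda_i^{\alpha}, \tag{1.2}$$

over $\mathcal B$. Here $\lambda>0$ estimates the Lagrange multipliers, $\mu>0$ is a penalty parameter and $0<\alpha\le1$. After each minimization, a test decides whether to update $\lambda$ or to multiply $\mu$ by a constant $\tau<1$. We ask how many minimizations, and how many bits, may be needed to reach a tolerance $\epsilon$.

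### 1.1 Background

The Hessian of the classical logarithmic barrier function (Fiacco and McCormick, 1968) typically becomes ill-conditioned as the penalty parameter tends to zero (Murray, 1971). The shifts of Gill *et al.* (1988) and Polyak (1992) offer a way round this difficulty.

Conn *et al.* (1997a) let the shifts depend on the multipliers, and controlled the penalty parameter as in their augmented Lagrangian method (Conn *et al.*, 1991). Their Theorem 4.2 uses a constraint qualification to show that limit points are Kuhn-Tucker points and that the corresponding multiplier estimates are bounded. It also shows that the estimates for inactive constraints decrease superlinearly. Under stronger regularity conditions, their Theorem 5.3 and Corollary 5.7 show that $\mu$ is eventually constant and that convergence is R-linear. Under further conditions, one inner iteration per outer iteration eventually suffices (Conn *et al.*, 1997b). These results do not bound the work done before the asymptotic regime is reached.

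The closest complexity results that we know concern other augmented Lagrangian methods. Birgin and Martínez (2020) and Grapiglia and Yuan (2021) obtain $O(\log(1/\epsilon))$ outer iterations when the weight on the penalty term is bounded. Without that hypothesis, Birgin and Martínez multiply the number of penalty updates by the longest interval between them, which gives a product of two logarithms. Our upper bound refines this count. We are not aware of earlier lower bounds in terms of $\epsilon$ for the algorithm studied here.

Allamigeon *et al.* (2018) prove iteration lower bounds for log-barrier path-following methods on linear programs of growing dimension. Our examples have at most two variables and work differently. The building of smooth functions to fit a prescribed slow run is familiar from Cartis *et al.* (2010).

As for precision, M. H. Wright (1998) and S. J. Wright (2001) show that ill-conditioning is often harmless in unshifted interior methods. Very rapid changes in multipliers are a recognized practical hazard, and Ben-Tal and Zibulevsky (1997), for instance, limit the ratio of successive estimates.

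### 1.2 Motivation

We wish to know how far the theory of Conn *et al.* (1997a) can be strengthened. Each multiplier update in their algorithm tightens the tolerance in its test by a factor $\mu^{\beta_\eta}$. Define

$$L=\log\frac1\epsilon,\qquad \Gamma=\frac1{\beta_\eta\log(1/\tau)},\qquad \gamma=\Gamma\log(1+\alpha). \tag{1.3}$$

Under the parameter restrictions of their local theory, we answer three questions.

1. *Does the local linear rate extend to a worst-case bound of $O(L)$ iterations?* It does not. With bounded multiplier estimates, the worst case is $\Gamma L\log L+O(L)$. It is attained on a linear program, however the subproblems are solved (Theorems 4.1 and 5.2). On that example, never updating the multipliers would be asymptotically faster.

2. *Is convergence at least R-linear on each fixed problem satisfying the Mangasarian-Fromovitz constraint qualification?* It is not, even with exact minimization. With bounded multiplier estimates, the best residual after $k$ iterations is at most $\exp(-(1-o(1))k/(\Gamma\log k))$. One $C^\infty$ nonconvex problem attains this along a subsequence (Corollary 4.2 and Theorem 5.3).

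3. *Do the shifts allow the algorithm to be run in moderate precision?* They do not. On strictly convex quadratic programs in two variables, floating-point iterates may need
$$(1/\epsilon)^{\gamma\log\log(1/\epsilon)+O(1)}$$
bits, and the *logarithm* of the condition number of the Hessian of $\Psi$ may be of the same form. This holds for accurate inner solves on well-scaled data, and for all inner solves on rescaled data (Theorem 6.1). Theorem 4.3 supplies the matching upper bound.

### 1.3 Outline

Sections 2 and 3 fix the notation and the algorithm. Upper bounds are derived in Section 4. Section 5 shows that the iteration bound is attained, and Section 6 does the same for the precision bound. Section 7 discusses equality constraints and the scope of the results. The two longer proofs are in the appendices.

## 2 Notation

### 2.1 Multiplier estimates and derivatives

We use the maximum norm and natural logarithms. The first-order multiplier estimates are

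$$\bar\lambda_i=\frac{\lambda_is_i}{c_i(x)+s_i}. \tag{2.1}$$

They satisfy $\nabla_x\Psi=\nabla f-\sum_i\bar\lambda_i\nabla c_i$ and

$$\lambda_i-\bar\lambda_i=\frac{c_i\bar\lambda_i}{s_i}=\frac{c_i\lambda_i}{c_i+s_i}. \tag{2.2}$$

In particular, $\bar\lambda_i>\lambda_i$ if and only if $c_i<0$. Furthermore,

$$\nabla_{xx}\Psi=\nabla^2f-\sum_i\bar\lambda_i\nabla^2c_i+\sum_iD_i\nabla c_i\nabla c_i^T,\qquad D_i=\frac{\bar\lambda_i}{c_i+s_i}=\frac{\bar\lambda_i^2}{\lambda_is_i}. \tag{2.3}$$

### 2.2 Shorthand

A subscript $k$ indicates evaluation at iteration $k$, and a second subscript indicates a component. With $P$ the projection onto $\mathcal B$, we put

$$\pi_k=\|x_k-P[x_k-\nabla_x\Psi_k]\|,\qquad \rho_k=\max\Big(\pi_k,\ \max_i|c_i(x_k)\bar\lambda_{k,i}|\Big). \tag{2.4}$$

The examples of Sections 5 and 6 have $\mathcal B=\Re^n$, so that $\pi_k=\|\nabla_x\Psi_k\|$.

Statements involving $\epsilon$ are made for all sufficiently small $\epsilon>0$. Constants in $O(\cdot)$ depend only on the parameters of the algorithm, unless we say otherwise.

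### 2.3 Floating-point numbers

A *$p$-bit number* has the form $j2^e$, where $j$ and $e$ are integers and $|j|<2^p$. The exponent is unrestricted, so underflow plays no part in our results. The largest $p$-bit number below one is $1-2^{-p}$.

## 3 The algorithm

### 3.1 Statement of the algorithm

The following is Algorithm 3.1 of Conn *et al.* (1997a), with both stopping tolerances equal to $\epsilon$. We write $\alpha$ for their $\alpha_\lambda$, and use (2.2) to put their test (3.8) in an equivalent form.

**Algorithm 3.1**

**step 0: [Initialization]** Positive constants $\omega_s,\eta_s,\alpha_\omega,\beta_\omega,\alpha_\eta,\beta_\eta$, $\alpha\le1$, $\tau<1$ and $\mu_0<1$ are given, as is $\lambda_0>0$. Put $\omega_0=\omega_s\mu_0^{\alpha_\omega}$, $\eta_0=\eta_s\mu_0^{\alpha_\eta}$ and $k=0$.

**step 1: [Inner iteration]** With $s_{k,i}=\mu_k\lambda_{k,i}^\alpha$, choose $x_k\in\mathcal B$ so that

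$$c(x_k)+s_k>0\quad\text{and}\quad\pi_k\le\omega_k. \tag{3.1}$$

**step 2: [Tests]** Stop if $\rho_k\le\epsilon$. Otherwise go to step 3 if

$$\mu_k\|\bar\lambda_k-\lambda_k\|\le\eta_k, \tag{3.2}$$

and to step 4 if not.

**step 3: [Multiplier update]** Put $\lambda_{k+1}=\bar\lambda_k$, $\mu_{k+1}=\mu_k$, $\omega_{k+1}=\omega_k\mu_k^{\beta_\omega}$ and $\eta_{k+1}=\eta_k\mu_k^{\beta_\eta}$. Return to step 1 with $k+1$ in place of $k$.

**step 4: [Penalty update]** Put $\lambda_{k+1}=\lambda_k$, $\mu_{k+1}=\tau\mu_k$, $\omega_{k+1}=\omega_s\mu_{k+1}^{\alpha_\omega}$ and $\eta_{k+1}=\eta_s\mu_{k+1}^{\alpha_\eta}$. Return to step 1 with $k+1$ in place of $k$.

We assume throughout that

**AS2:** $\alpha_\eta<\min(1,\alpha_\omega)$ and $\beta_\eta<\min(1,\beta_\omega)$.

These inequalities follow from the hypotheses of Theorem 5.3 of Conn *et al.* (1997a). The other parameter restrictions in that paper may be imposed too, but we do not need them.

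### 3.2 Runs and phases

A *run* is any sequence that the algorithm can generate. We denote by $T$ the index at which it stops. An iteration is *successful* if step 3 is executed.

*Phase $j$* consists of the iterations at which the penalty parameter is $\mu_{(j)}=\mu_0\tau^j$. At position $l=0,1,\dots$ within this phase,

$$\omega_k=\omega_s\mu_{(j)}^{\alpha_\omega+l\beta_\omega},\qquad \eta_k=\eta_s\mu_{(j)}^{\alpha_\eta+l\beta_\eta}. \tag{3.3}$$

Thus the tolerances are reset in every phase, and $\eta_k$ needs about $L/(\beta_\eta\log(1/\mu_{(j)}))$ updates to come down to $\epsilon$. The factor $\log L$ in our results comes from the harmonic sum

$$\sum_{j=j_0}^{J}\frac1{\beta_\eta\log(1/\mu_{(j)})}=\Gamma\log\frac{J+1}{j_0+1}+O(1), \tag{3.4}$$

which holds uniformly for $0\le j_0\le J$.

## 4 Upper bounds

We make the following assumption about a run.

**AS3:** There is a constant $M\ge1$ such that $\|\lambda_0\|\le M$ and $\|\bar\lambda_k\|\le M$ at every iteration.

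All of our examples satisfy AS3 with $M$ independent of $\epsilon$.

**Theorem 4.1** *Under AS1–AS3, a run has $O(L)$ phases and*

$$T\le\Gamma L\log L+O(L).$$

*The constants may depend on $M$.*

**Proof.** By (2.2), $|c_i(x_k)\bar\lambda_{k,i}|\le M\mu_k\|\bar\lambda_k-\lambda_k\|$. Hence

$$\rho_k\le\max(\omega_s\mu_k^{\alpha_\omega},M^2\mu_k) \tag{4.1}$$

at every iteration. The last phase therefore has index $J=O(L)$.

Let $M'=\max(1,\omega_s,M\eta_s)$. If the iteration at position $l$ of phase $j$ is successful, then (3.2), (3.3) and AS2 give

$$\epsilon<\rho_k\le\max(\omega_k,M\eta_k)\le M'\mu_{(j)}^{l\beta_\eta}. \tag{4.2}$$

Phase $j$ thus contains at most $2+(L+\log M')/(\beta_\eta\log(1/\mu_{(j)}))$ iterations. Summing by means of (3.4) gives the result. ∎

**Corollary 4.2** *Suppose that the stopping test is omitted and that AS1–AS3 hold. Let $\rho_k^*=\min_{j\le k}\rho_j$. Then*

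$$\liminf_{k\to\infty}\ \frac{\log k}{k}\,\log\frac1{\rho_k^*}\ \ge\ \frac1\Gamma. \tag{4.3}$$

**Proof.** Let $\Gamma'>\Gamma$, and define $\epsilon$ by $L=k/(\Gamma'\log k)$. For large $k$, Theorem 4.1 gives $T\le k$, so that $\rho_k^*\le\epsilon$. ∎

We next bound the effect of the barrier's singularity.

**Theorem 4.3** *Suppose that AS1–AS3 hold up to iteration $k$, and that $c_i(x_j)\le M$ for all $i$ and all $j\le k$.*

*(i) Both $D_{k,i}$ and $1/(c_i(x_k)+s_{k,i})$ are at most $\exp(O((1+\alpha)^k))$.*

*(ii) Suppose also that (1.1) is a quadratic program with $\mathcal B=\Re^n$, that its coefficients and $\|x_k\|$ are bounded by $R\ge2$, and that $\nabla_x\Psi_k=0$. Let $0<\omega\le1$. Then, for some*

$$p=O\big((1+\alpha)^k+\log R+\log(1/\omega)\big),$$

*rounding $x_k$ to $p$ bits gives a point $x'$ with $c(x')+s_k>0$ and $\|\nabla_x\Psi(x',\lambda_k,s_k)\|\le\omega$.*

*The constants may depend on $M$, $\lambda_0$, $m$ and $n$.*

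**Proof.** Let $\sigma_j=\max(0,\max_i\log(1/\lambda_{j,i}))$. From (2.1), $\bar\lambda_{j,i}\ge\mu_0\tau^j\lambda_{j,i}^{1+\alpha}/(2M)$. Whether or not iteration $j$ is successful, it follows that

$$\sigma_{j+1}\le(1+\alpha)\sigma_j+\log(2M/\mu_0)+j\log(1/\tau).$$

Hence $\sigma_k=O((1+\alpha)^k)$. Part (i) follows from (2.3) and

$$c_i(x_k)+s_{k,i}=\mu_k\lambda_{k,i}^{1+\alpha}/\bar\lambda_{k,i}\ge\mu_0\tau^k\exp(-2\sigma_k)/M.$$

Rounding changes $c$ and $\nabla f$ by at most $\xi=O(R^22^{-p})$. If $\xi$ is at most half of each $c_i(x_k)+s_{k,i}$, then $c(x')+s_k>0$ and $\bar\lambda_i$ changes by at most $2D_{k,i}\xi$. The gradient at $x'$ then has norm at most $\xi(1+2mR\max_iD_{k,i})$. Part (ii) now follows from (i). ∎

By (3.3), $\log(1/\omega_k)=O(1+k^2)$. Theorems 4.1 and 4.3 therefore show that $\exp(\gamma L\log L+O(L))$ bits are enough to represent acceptable iterates for such quadratic programs, provided that $\log R=O(L)$.

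## 5 Lower bounds on the number of iterations

From now on we put

$$t=4\epsilon,$$

and call iteration $k$ *early* if $\mu_k\ge\sqrt t$.

Our examples contain two parallel constraints whose values differ by an amount of order $t$. An update transfers an amount of order $t/\mu_k$ from one multiplier to the other, which is negligible at early iterations. The left-hand side of (3.2) is then small enough for many updates to be accepted in each phase, although they achieve almost nothing.

**Lemma 5.1** *Let $C\ge1$ and $j_0\ge0$. Suppose that a finite run does not stop at an early iteration. Suppose also that (3.2) holds at every early iteration in phases $j\ge j_0$ for which $\eta_k\ge Ct$. Then there are at least*

$$\Gamma L\log\frac{L}{j_0+1}-O(L)$$

*successful early iterations. The constant may depend on $C$, but not on $j_0$.*

**Proof.** Let $J$ be the last index with $\mu_{(J)}\ge\sqrt t$. Then $J+1$ lies between two positive multiples of $L$, so the claim is trivial if $j_0>J$.

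Otherwise, put $L'=\log(\eta_s/(Ct))=L+O(1)$. For $j_0\le j\le J$, (3.3) shows that position $l$ of phase $j$ is reached and is successful whenever

$$0\le l\le\frac{L'}{\beta_\eta\log(1/\mu_{(j)})}-\frac{\alpha_\eta}{\beta_\eta}.$$

The number of such integers $l$ is at least the right-hand side. Now sum over $j$ and use (3.4). ∎

### 5.1 A linear program

By (3.3), the sum of the $\omega_k$ over any run is at most

$$W=\frac{\omega_s}{(1-\tau^{\alpha_\omega})(1-\mu_0^{\beta_\omega})}.$$

Fix $\Lambda\ge\max(2,8W)$ and consider the problem

$$\underset{x\in\Re}{\text{minimize}}\quad2\Lambda x\quad\text{subject to}\quad x\ge0,\quad x+t\ge0. \tag{5.1}$$

**Theorem 5.2** *Under AS2, every run of Algorithm 3.1 on (5.1) from $\lambda_0=(\Lambda,\Lambda)$ has*

$$T=\Gamma L\log L+O(L).$$

**Proof.** Condition (3.1) gives $|\bar\lambda_{k,1}+\bar\lambda_{k,2}-2\Lambda|\le\omega_k$. Thus AS3 holds with $M=2\Lambda+\omega_s$, and Theorem 4.1 gives the upper bound.

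Let $\Delta_k=\bar\lambda_k-\lambda_k$. Let $\omega_k^-$ be the inner tolerance at the last successful iteration before $k$, or zero if there is none. Then

$$|\Delta_{k,1}+\Delta_{k,2}|\le\omega_k+\omega_k^-.$$

If $x_k\notin(-t,0)$, the components of $\Delta_k$ do not have opposite signs, so each obeys the same bound. If $x_k\in(-t,0)$, then (2.2) gives $|\Delta_{k,2}|\le t\lambda_{k,2}^{1-\alpha}/\mu_k$. In either case, provided that $\lambda_{k,2}\le2\Lambda$,

$$\|\Delta_k\|\le2\Lambda t/\mu_k+\omega_k+\omega_k^-. \tag{5.2}$$

Sum (5.2) over an early iteration $k$ and the successful iterations before it. Each inner tolerance occurs at most twice. Induction therefore gives

$$\|\bar\lambda_k-\lambda_0\|\le2\Lambda\sqrt t\,(T+1)+2W\le\Lambda/2$$

at all early iterations, since $T=O(L\log L)$. Both components of $\bar\lambda_k$ are thus at least one. One of the constraints has magnitude at least $t/2>\epsilon$, so the run does not stop at an early iteration.

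At the first iteration of a phase,

$$\mu_k(\omega_k+\omega_k^-)\le(2\omega_s/\eta_s)\,\mu_k^{1-\alpha_\eta}\eta_k.$$

At any other iteration, (3.3) and $\beta_\eta<\beta_\omega$ give

$$\mu_k(\omega_k+\omega_k^-)\le(2\omega_s/\eta_s)\,\mu_k^{1+\alpha_\omega-\alpha_\eta-\beta_\eta}\eta_k.$$

Both exponents are positive by AS2. Hence there is a $j_0$, independent of $\epsilon$, such that $\mu_k\|\Delta_k\|\le2\Lambda t+\eta_k/2$ at all early iterations in phases $j\ge j_0$. Lemma 5.1 applies with $C=4\Lambda$. ∎

If step 3 were disabled and step 4 always taken, (4.1) would give $T=O(L)$ on the same problem.

### 5.2 A fixed problem

Problem (5.1) depends on $\epsilon$. A single problem can contain infinitely many such configurations, on widely separated scales.

**Theorem 5.3** *There is a problem (1.1) with $C^\infty$ data, $n=m=2$ and $\mathcal B=\Re^2$ which has the following properties.*

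*(i) It has a unique solution, and the Mangasarian-Fromovitz constraint qualification holds at every feasible point.*

*(ii) Each function $\Psi(\cdot,\lambda,s)$ has exactly one local minimizer.*

*(iii) Suppose that AS2 holds, that $\lambda_0=(1,1)$, that $x_k$ is always this minimizer, and that the stopping test is omitted. Then AS3 holds, $x_k$ converges to the solution, and (4.3) holds with equality. Neither $\rho_k$ nor $x_k$ converges R-linearly.*

**Proof.** See Appendix A.

The problem is nonconvex, and its constraint gradients coincide at the solution. The R-linear result of Conn *et al.* (1997a) requires independent gradients and so is not contradicted.

## 6 A lower bound on the precision

The unproductive updates of Section 5 also affect the other multipliers. While a constraint is comfortably inactive, each update roughly raises its multiplier to the power $1+\alpha$. If the constraint is needed at the solution, the multiplier must recover. By (2.2), it can only increase at a point where $-s_i<c_i<0$, and by then this interval is extremely short.

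Let $q=\mu_0^{\beta_\eta}$. Choose integer powers of two $h$, $\zeta$ and $\delta$, independent of $\epsilon$, such that

$$h\le\frac q{10},\qquad \zeta\le\min\Big(\frac{\eta_0}9,\frac{1-q}{1000}\Big),\qquad \frac{16\delta^\alpha}{\zeta}\le\kappa^{1/\alpha}\exp(-1),\quad\text{where }\kappa=\frac{h\mu_0}8. \tag{6.1}$$

Define

$$\begin{gathered}F(w)=(2+\zeta)w_1+\tfrac h2w_1^2+\tfrac h2(w_1+w_2-1+t)^2,\\ C_1(w)=w_1,\qquad C_2(w)=w_1+4t,\qquad C_3(w)=w_2-1.\end{gathered} \tag{6.2}$$

For a power of two $\theta\ge1$, let $\mathrm{QP}(\epsilon,\theta)$ be problem (1.1) with $f(x)=F(\theta x)$, $c_i(x)=C_i(\theta x)$ and $\mathcal B=\Re^2$.

The Hessian of $f$ is positive definite, with condition number less than 7. The solution is $\theta x=(0,1)$, with multipliers $(2+\zeta+ht,\,0,\,ht)$. The active constraint gradients are orthogonal, and strict complementarity holds with a margin of order $\epsilon$.

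**Theorem 6.1** *Suppose that AS2 holds. Consider any run of Algorithm 3.1 on $\mathrm{QP}(\epsilon,\theta)$ from $\lambda_0=(1,1,\delta)$ for which*

$$\|\nabla_x\Psi_k\|\le\theta t^2\quad\text{at every iteration}. \tag{6.3}$$

*Then the vectors $\bar\lambda_k$ and $\theta x_k$ are bounded independently of $\epsilon$ and $\theta$, and the following hold.*

*(i) If the components of all the $x_k$ are $p$-bit numbers, then $\log p\ge\gamma L\log L-O(L)$.*

*(ii) The largest spectral condition number encountered satisfies*

$$\log\log\ \max_{k\le T}\operatorname{cond}(\nabla_{xx}\Psi_k)=\gamma L\log L+O(L).$$

*Conversely, if $\log\theta=O(L)$, there is such a run whose iterates have $p$-bit components with $\log p\le\gamma L\log L+O(L)$.*

**Proof.** See Appendix B.

With $\theta=1$, the data are bounded, and the theorem covers exact or sufficiently accurate inner minimization. A larger $\theta$ removes all conditions on the inner solver.

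**Corollary 6.2** *Suppose that AS2 holds, and let $\theta$ be the least power of two with $\theta\ge\omega_s/t^2$. Then conclusions (i) and (ii) of Theorem 6.1 hold for every run on $\mathrm{QP}(\epsilon,\theta)$ from $\lambda_0=(1,1,\delta)$.*

**Proof.** Since $\omega_k\le\omega_s\le\theta t^2$, (3.1) implies (6.3). ∎

If $\epsilon$ is a power of two, this problem, its starting multipliers and its tolerance can be written with $O(L)$ bits. Yet one of its iterates needs a significand of $2^{\Omega(L\log L)}$ bits. A floating-point implementation of the algorithm therefore needs more than exponential time in the length of this input, merely to write the iterate down.

## 7 Further comments

### 7.1 Equality constraints

Section 8.2 of Conn *et al.* (1997a) describes the augmented Lagrangian version of the algorithm. For equality constraints it minimizes $f+\lambda^Tc+\|c\|_2^2/(2\mu)$ over $\mathcal B$ and sets $\bar\lambda=\lambda+c/\mu$. Test (3.2) becomes $\|c(x_k)\|\le\eta_k$, and we take $\rho_k=\max(\pi_k,\|c(x_k)\|)$. The proofs of Theorem 4.1 and Lemma 5.1 then carry over, with $2M$ in place of $M^2$ in (4.1).

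The iteration bound is sharp here too. Minimize $2x$ subject to $w_1-x=0$, $w_2-x-t=0$ and the simple bounds $w\ge0$. Start from $\lambda_0=(1,1)$ and minimize exactly. The optimality conditions give $\bar\lambda_k\ge0$ and $\bar\lambda_{k,1}+\bar\lambda_{k,2}=2$, so $T=O(L\log L)$.

As long as $\lambda_{k,2}>t/(2\mu_k)$, the minimizer is $x=-t/2$, $w=0$, and

$$\|c(x_k)\|=\frac t2>\epsilon,\qquad \bar\lambda_k=\lambda_k+\frac{t}{2\mu_k}(1,-1).$$

The multipliers move by at most $\sqrt t\,(T+1)$ in total during the early iterations, so this description is valid for all of them. Lemma 5.1 gives $T=\Gamma L\log L+O(L)$.

### 7.2 Final comments

The factor $\log L$ is due to resetting the tolerances while reducing $\mu$ by a constant factor. If step 4 instead used $\mu_{k+1}=\tau\mu_k^{1+\beta}$ with $\beta>0$, the sum in (3.4) would be bounded, and the proof of Theorem 4.1 would give $T=O(L)$. We have not examined the other properties of that variant.

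Our results concern Algorithm 3.1 as stated. They do not cover codes which impose a lower bound on the multipliers. The precision result also assumes that $x_k$ itself is stored in floating-point form. Finally, we have not estimated the $O(L)$ terms, which may dominate at ordinary tolerances.

## Appendix A Details of proofs from Section 5

### A.1 Construction of the problem in Theorem 5.3

For $r\ge1$, put

$$t_r=\exp(-\exp(r!)),\qquad a_r=\tfrac12+2^{-r},$$

and let $t_0=\infty$. Let $v$ be the continuous function which vanishes on $(-\infty,0]$ and has slope $a_r$ on $(t_r,t_{r-1})$. It is convex and satisfies $v(u)\ge u/2$. Moreover,

$$\partial v(t_r)=[a_{r+1},a_r],\qquad\partial v(0)=[0,\tfrac12].$$

We remove the kinks by a change of variable. Let $\chi$ be a strictly increasing $C^\infty$ map of $[0,1]$ onto itself, all of whose derivatives vanish at both ends. Define $U(0)=0$ and

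$$U(y)=\begin{cases}y\exp(-1/y^2),&y<0,\\ t_{r+1}+(t_r-t_{r+1})\chi(2^{r+1}y-1),&2^{-r-1}\le y\le2^{-r},\ r\ge1,\\ t_1+(y-\frac12)\exp(-1/(y-\frac12)^2),&y>\frac12.\end{cases}$$

Then $U$ is an increasing homeomorphism of $\Re$. On each piece, $v\circ U$ is an affine function of $U$, and all derivatives of $U$ vanish at the junctions $2^{-r}$. On $[2^{-r-1},2^{-r}]$, the derivatives of $U$ and $v\circ U$ of any fixed order $l$ are bounded by a multiple of $2^{lr}t_r$, which is $o(2^{-r})$. Both functions are therefore $C^\infty$ on $\Re$.

The problem is

$$\text{minimize}\quad2x_1+v(U(x_2))\quad\text{subject to}\quad c_1=x_1\ge0,\quad c_2=x_1+U(x_2)\ge0. \tag{A.1}$$

### A.2 Proof of Theorem 5.3

The objective is at least $\frac32c_1+\frac12c_2$, so the origin is the only solution. Both constraints increase at unit rate in the direction $(1,0)$. This proves (i).

In the variables $x_1$ and $u=U(x_2)$, the function $\Psi$ is strictly convex. It has compact level sets, by the same lower bound on the objective. Since $U$ is a homeomorphism, (ii) follows.

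We turn to (iii). Write $u_k=U(x_{k,2})$. The optimality conditions in the variables $(x_1,u)$ are

$$\bar\lambda_{k,1}+\bar\lambda_{k,2}=2,\qquad\bar\lambda_{k,2}\in\partial v(u_k). \tag{A.2}$$

Thus AS3 holds with $M=2$. The monotonicity of $\partial v$ also gives

$$\bar\lambda_{k,2}<a_r\ \Rightarrow\ u_k\le t_r,\qquad\qquad\bar\lambda_{k,2}>a_{r+1}\ \Rightarrow\ u_k\ge t_r. \tag{A.3}$$

Let $\Delta_k=\lambda_{k,2}-\bar\lambda_{k,2}=\bar\lambda_{k,1}-\lambda_{k,1}$. Since $u=c_2-c_1$, (2.2) yields

$$u_k=\Delta_k\left(\frac{s_{k,1}}{\bar\lambda_{k,1}}+\frac{s_{k,2}}{\bar\lambda_{k,2}}\right). \tag{A.4}$$

Suppose that $\frac12<\lambda_{k,2}\le1$, as is the case initially. If $u_k\le0$, then (A.2) gives $\bar\lambda_{k,2}\le\frac12$, so $\Delta_k>0$, contradicting (A.4). Hence $u_k>0$, and so $\Delta_k>0$ and $\bar\lambda_{k,2}>\frac12$. By induction,

$$\tfrac12<\bar\lambda_{k,2}<\lambda_{k,2}\le1\le\lambda_{k,1}<\bar\lambda_{k,1}\quad\text{for all }k.$$

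The first fraction in (A.4) is therefore at most $\mu_k$, and the second lies in $[\mu_k,2\mu_k]$. Also $\pi_k=0$ and $s_{k,1}\ge s_{k,2}$. Consequently,

$$\mu_k\Delta_k\le u_k\le3\mu_k\Delta_k,\qquad\Delta_k<\tfrac12,\qquad\rho_k=|x_{k,1}|\bar\lambda_{k,1}=s_{k,1}\Delta_k\ge u_k/3. \tag{A.5}$$

Fix a large $r$, and apply the stopping test with $\epsilon=t_r/4$, so that $t=t_r$. By Theorem 4.1, $T=O(L\log L)$. We verify the two hypotheses of Lemma 5.1.

*The run does not stop at an early iteration.* At such an iteration, (A.3) and (A.5) show that either $\bar\lambda_{k,2}\ge a_r$ or $\Delta_k\le t_r/\mu_k\le\sqrt{t_r}$. Since $\lambda_{0,2}\ge a_r$, it follows that

$$\bar\lambda_{k,2}\ge a_r-(T+1)\sqrt{t_r}>a_{r+1}.$$

Hence $u_k\ge t_r$ and $\rho_k\ge t_r/3>\epsilon$.

*The test (3.2) is passed often enough.* Let $j_1$ be the first index with $\mu_{(j_1)}<t_{r-1}/2$. Then $\log j_1=(r-1)!+O(1)$. For large $r$, phase $j_1$ is early and $\mu_{(j_1)}^{1-\alpha_\eta}\le\eta_s$. Its first iteration is therefore successful, because $\Delta_k<\frac12$.

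At that iteration $u_k<\frac32\mu_k<t_{r-1}$, so (A.3) gives $\lambda_{k+1,2}\le a_r$. At every later iteration we then have $\bar\lambda_{k,2}<a_r$, and thus $\mu_k\Delta_k\le t_r$.

Lemma 5.1 now applies with $C=1$ and $j_0=j_1+1$. Since $\log L=r!+o(1)$, we have $\log(j_0+1)=o(\log L)$. Together with Theorem 4.1, this gives

$$T=(\Gamma+o(1))L\log L\quad\text{as }r\to\infty.$$

But $\rho^*_{T-1}>\epsilon$. Taking $k=T-1$ shows that the left-hand side of (4.3) is at most $1/\Gamma$, so equality holds.

In particular, $\rho_k$ does not converge R-linearly. Nor does $x_k$, since $\rho_k\le2|x_{k,1}|$. If $\mu_k$ were eventually constant, the upper bound in (4.2) would make $\rho_k$ converge R-linearly. Hence $\mu_k\to0$. By (A.5), $u_k\to0$ and $x_{k,1}\to0$, so $x_k$ converges to the solution. ∎

## Appendix B Details of proofs from Section 6

### B.1 Preliminary estimates

Consider a run as in Theorem 6.1, and write

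$$z_k=-\theta x_{k,1},\qquad y_k=\theta x_{k,2}-1,\qquad\nu_k=\lambda_{k,3},\qquad b_k=2+\zeta-\lambda_{k,1}-\lambda_{k,2}.$$

Define $\bar\nu_k$ and $\bar b_k$ in the same way from $\bar\lambda_k$. The constraint values are $-z_k$, $4t-z_k$ and $y_k$. Condition (6.3) implies that

$$|h(y_k-z_k+t)-\bar\nu_k|\le t^2 \tag{B.1}$$

and

$$|\bar b_k-hz_k+\bar\nu_k|\le2t^2. \tag{B.2}$$

For $z<\min(s_{k,1},s_{k,2}+4t)$, let

$$d_1(z)=\frac{\lambda_{k,1}}{s_{k,1}-z},\qquad d_2(z)=\frac{\lambda_{k,2}}{s_{k,2}+4t-z},\qquad G_k(z)=hz+d_1(z)z+d_2(z)(z-4t).$$

The function $G_k$ is strictly increasing. By (2.2), its last two terms at $z=z_k$ are $\bar\lambda_{k,1}-\lambda_{k,1}$ and $\bar\lambda_{k,2}-\lambda_{k,2}$. Thus (B.2) becomes

$$|G_k(z_k)-b_k-\bar\nu_k|\le2t^2. \tag{B.3}$$

**Lemma B.1** *AS3 holds with $M=4$, and $y_k$ and $z_k$ are bounded independently of $\epsilon$ and $\theta$.*

**Proof.** Suppose that $b_k\ge-\frac32$ and $\nu_k\le1$, as is true for $k=0$. We show that $\bar b_k$ and $\bar\nu_k$ satisfy the same bounds.

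If $y_k\ge0$, then $\bar\nu_k\le\nu_k\le1$. If $y_k<0$, then (B.1) gives

$$\bar\nu_k\le t-hz_k. \tag{B.4}$$

When $z_k\ge0$, we therefore have $\bar\nu_k\le1$, and (B.2) gives $\bar b_k\ge-1-2t^2$.

When $z_k<0$, the first two constraints are positive, so $\bar b_k>b_k\ge-\frac32$. Then (B.2) gives $\bar\nu_k\le hz_k+\frac32+2t^2$. If $y_k<0$, adding this to (B.4) yields $\bar\nu_k\le1$.

The bounds thus hold at every iteration. They imply that all multiplier estimates are at most 4. Finally, (B.2) bounds $z_k$ and (B.1) bounds $y_k$. ∎

Theorem 4.1 now shows that

$$T\le\Gamma L\log L+O(L),\qquad\log(1/\mu_T)=O(L). \tag{B.5}$$

### B.2 The early iterations

Let $n_k$ be the number of successful iterations before iteration $k$.

**Lemma B.2** *The run reaches an iteration that is not early. If $N$ is the first such index and $E=(1+\alpha)^{n_N}$, then*

$$n_N\ge\Gamma L\log L-O(L),\qquad\nu_N^\alpha\le\exp(-E),\qquad b_N\le2t,\qquad\lambda_{N,2}\le1.01.$$

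**Proof.** Put $Q_k=16\nu_k^\alpha/b_k$. We show that an early iteration cannot be terminal, and that it preserves the following properties:

(a) $|\lambda_{k,i}-1|\le6n_k\sqrt t+3\zeta\sum_{0\le j<n_k}q^j$ for $i=1,2$;

(b) $0<b_k\le\zeta q^{n_k}+t$;

(c) $Q_k\le\kappa^{1/\alpha}\exp(-(1+\alpha)^{n_k})$;

(d) either $\mu_k=\mu_0$ or $\zeta q^{n_k}<t$.

They hold for $k=0$ by (6.1). Suppose that they hold at an early iteration $k$, and write $\mu,b,\nu,Q$ for $\mu_k,b_k,\nu_k,Q_k$.

By (a), (6.1) and (B.5), $|\lambda_{k,i}-1|\le0.01$ for $i=1,2$. By (c),

$$\nu\le\nu^\alpha\le\kappa b/16. \tag{B.6}$$

*The position of the iterate.* For $0\le z\le3t+2\mu b$, both $|z|$ and $|4t-z|$ are at most $\mu(4\sqrt t+2\zeta+2t)\le\mu/100$. On this interval we therefore have $0.9\le\mu d_i(z)\le1.1$. Since $\mu h\le0.1$, it follows that

$$1.8z-4.4t\le\mu G_k(z)\le2.3z-3.6t. \tag{B.7}$$

At $z=1.5t+\mu b/4$, the right-hand side is $0.575\mu b-0.15t$, which is less than $\mu(b-2t^2)$. By (B.3) and the monotonicity of $G_k$,

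$$z_k>1.5t+\mu b/4. \tag{B.8}$$

Now (B.1) gives $y_k\ge z_k-t-t^2/h\ge z_k/4\ge\mu b/16$. Hence

$$\bar\nu_k\le\mu\nu^{1+\alpha}/y_k\le Q\nu\le\nu. \tag{B.9}$$

At $z=3t+2\mu b$, the left-hand side of (B.7) is $t+3.6\mu b$. By (B.6) and (B.9), this exceeds $\mu(b+\bar\nu_k+2t^2)$. Thus

$$z_k<3t+2\mu b. \tag{B.10}$$

*The tests.* By (B.8), $\rho_k\ge z_k\bar\lambda_{k,1}>\epsilon$, so the run does not stop. Both $z_k$ and $|z_k-4t|$ are at most $3t+2\mu b$, and $|\bar\nu_k-\nu|\le b$. Using $\mu d_i\le1.1$ and (b), we obtain

$$\mu\|\bar\lambda_k-\lambda_k\|\le6t+3\mu\zeta q^{n_k}. \tag{B.11}$$

*An unsuccessful iteration.* Only (d) needs checking, and only when $\mu=\mu_0$. In that case, (6.1) and the failure of (3.2) give

$$9\zeta q^{n_k}\le\eta_0q^{n_k}=\eta_k<6t+3\zeta q^{n_k}.$$

Hence $\zeta q^{n_k}<t$, as required.

*A successful iteration.* Property (d) persists, and (a) follows from (B.11) and $\mu\ge\sqrt t$. By (B.2), (B.10) and $h\le q/10$,

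$$b_{k+1}\le3ht+2hb+2t^2\le\zeta q^{n_k+1}+t.$$

We claim that $hz_k/2\ge\kappa b$. If $\mu=\mu_0$, this follows from $z_k>\mu_0b/4$. Otherwise (b) and (d) give $b<2t$, and it follows from $z_k>1.5t$.

By (B.6) and (B.9), we then have $\bar\nu_k\le hz_k/32$. Also $2t^2\le hz_k/4$. Therefore (B.2) gives

$$b_{k+1}\ge hz_k/2\ge\kappa b>0,$$

which completes the proof of (b). Combining this inequality with (B.9) gives $Q_{k+1}\le Q^{1+\alpha}/\kappa$, which proves (c).

*Conclusion.* The run is finite and does not stop at an early iteration, so $N$ exists. By (d) and (B.11), the left-hand side of (3.2) is at most $9t$ at all early iterations after phase 0. Lemma 5.1, with $C=9$ and $j_0=1$, gives the bound on $n_N$. The remaining claims follow from (a)–(d) at $k=N$, since $\mu_N<\mu_0$. ∎

### B.3 The recovery of the third multiplier

**Lemma B.3** *There is an index $K$, with $N\le K\le T$, such that $\bar\nu_K>t^{2/\alpha}$ and*

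$$\nu_k\le t^{2/\alpha},\qquad z_k<3t,\qquad\lambda_{k,1}\ge0.9\qquad\text{for }N\le k\le K.$$

**Proof.** Lemma B.2 gives $\nu_N\le t^{2/\alpha}$. Let $K$ be the largest index in $[N,T]$ such that $\nu_k\le t^{2/\alpha}$ throughout $[N,K]$.

Suppose that $N\le k\le K$, that $b_k\le2t$ and that $\lambda_{k,2}\le1.01$. These inequalities hold for $k=N$, and they imply that $\lambda_{k,1}\ge0.9$.

Assume that $z_k\ge3t$. Then $y_k>0$ by (B.1), so $\bar\nu_k<\nu_k\le t^2$. Hence (B.3) gives $G_k(z_k)\le2t+3t^2$. On the other hand, $3t$ lies in the domain of $G_k$, and

$$d_1(3t)\ge\lambda_{k,1}^{1-\alpha}/\mu_k\ge0.9/\mu_k,\qquad d_2(3t)\le\lambda_{k,2}^{1-\alpha}/\mu_k\le1.01/\mu_k.$$

Since $\mu_k<\sqrt t$, we obtain $G_k(z_k)\ge G_k(3t)\ge1.69t/\mu_k>\sqrt t$, a contradiction.

Thus $z_k<3t$. The second constraint is positive, so $\bar\lambda_{k,2}\le1.01$. By (B.2), $\bar b_k\le3ht+2t^2\le2t$, and hence $\bar\lambda_{k,1}\ge0.9$. By induction, all these bounds hold throughout $[N,K]$.

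If $K<T$, the definition of $K$ gives $\bar\nu_K=\nu_{K+1}>t^{2/\alpha}$.

If $K=T$, the stopping test gives $|z_K|\le\epsilon/0.9<t/3$. Moreover, $y_K>-s_{K,3}\ge-t^2$. By (B.1),

$$\bar\nu_K\ge h(2t/3-t^2)-t^2>t^2\ge t^{2/\alpha}.$$

This completes the proof. ∎

### B.4 Proof of Theorem 6.1

The boundedness claim is Lemma B.1. By Lemma B.2,

$$\log E\ge\gamma L\log L-O(L). \tag{B.12}$$

*Part (i).* Since $\bar\nu_K>\nu_K$, we have $y_K<0$. Let $k\ge N$ be the first index with $y_k<0$. The third multiplier does not increase between $N$ and $k$, so $s_{k,3}\le\nu_N^\alpha\le\exp(-E)$. Condition (3.1) then gives

$$1-\exp(-E)<\theta x_{k,2}<1.$$

If $x_{k,2}$ is a $p$-bit number, so is $\theta x_{k,2}$. Therefore $2^{-p}<\exp(-E)$, and $p>E$. Part (i) follows from (B.12).

*Part (ii).* Let $H=\max(1,\max_{N\le k\le K}D_{k,3})$. Since $s_{k,3}\le1$, (2.3) gives

$$\bar\nu_k/H\le(\nu_k/H)^{1/2}\qquad\text{for }N\le k\le K.$$

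For $k<K$ the same bound holds for $\nu_{k+1}/H$, whether or not iteration $k$ is successful, because $\nu_k/H\le1$. Starting from $\nu_N/H\le\exp(-E)$, we find that

$$t^{2/\alpha}/H<\bar\nu_K/H\le\exp\big(-E\,2^{-(K-N+1)}\big).$$

By (B.5) and Lemma B.2, $K-N\le T-n_N=O(L)$. Thus $\log H\ge E\,2^{-O(L)}-O(L)$, and (B.12) gives

$$\log\log H\ge\gamma L\log L-O(L).$$

In particular, $H=D_{k,3}$ for some $k\in[N,K]$. At that iteration, (2.3) and Lemmas B.1 and B.3 give $D_{k,1}\le20/\mu_k$ and $D_{k,2}\le4/t$. Both are at most $\exp(O(L))$, by (B.5).

The Hessian is

$$\nabla_{xx}\Psi_k=\theta^2\begin{pmatrix}2h+D_{k,1}+D_{k,2}&h\\h&h+D_{k,3}\end{pmatrix}.$$

Its condition number is at least the ratio of its second diagonal entry to its first, and hence at least $H\exp(-O(L))$. This proves the lower bound in (ii).

For the upper bound, note that at every iteration the eigenvalues of $\theta^{-2}\nabla_{xx}\Psi_k$ lie between $h/3$ and $3h+\sum_iD_{k,i}$. Now apply Theorem 4.3(i) and (B.5).

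*The converse.* We construct the run inductively. At iteration $k$, the exact minimizer of $\Psi$ satisfies (3.1) and (6.3). Lemma B.1 and Theorem 4.3 therefore apply to it, with $\log R=O(L)$. Round it as in Theorem 4.3(ii), with $\omega=\min(\omega_k,t^2)$, and take the result as $x_k$.

This point satisfies (3.1) and (6.3), and its components have $O((1+\alpha)^k+L)$ bits. By (B.5), the logarithm of this number is at most $\gamma L\log L+O(L)$ throughout the run. ∎
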